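\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\def\ed{\mathrm{d}}
\def\mc#1{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pac}{\mc{P}_2^{ac}(\R^d)}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title[Total variation stability of projections in convex order]{Total variation stability of Wasserstein projections in convex order for absolutely continuous measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that, in every dimension, the backward and forward $W_2$-projections in convex order are continuous for the joint topology of $W_2$ and total variation, assuming only that the measures are absolutely continuous with finite second moments. The Jacobians of the transport maps converge strongly as well, and for such data the metric extrapolation is continuous in total variation exactly where it has no singular part. The proof rests on a general fact about convex functions: up to a null set, the pseudo-inverse of the Hessian is affine on each face. At pairs satisfying the hypothesis of Caffarelli's contraction theorem, we also obtain a stability estimate in relative entropy with the optimal constant one.
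\end{abstract}

\maketitle

\section{Introduction}
Let $\mc{P}_2(\R^d)$ be the set of probability measures on $\R^d$ with finite second moment, equipped with the quadratic Wasserstein distance $W_2$, and let $\Pac$ be the subset of absolutely continuous measures. The convex order $\mu\preceq\nu$ means that $\int\varphi\,\ed\mu\le\int\varphi\,\ed\nu$ for all convex $\varphi:\R^d\to\R$. Following \cite{ACJ}, one associates with a pair $(\mu,\nu)$ a backward and a forward projection,
\[
\bar\mu=\mathscr{P}^{cx}_{\preceq\nu}(\mu)\coloneqq\argmin_{\rho\preceq\nu}W_2^2(\rho,\mu)\,,\qquad
\bar\nu=\mathscr{P}^{cx}_{\mu\preceq}(\nu)\coloneqq\argmin_{\mu\preceq\rho}W_2^2(\rho,\nu)\,.
\]
Both minimizers exist and are unique when $\mu,\nu\in\Pac$ \cite{ACJ,GJ,KR}, which is the setting of this paper.

Much is known about the stability of these projections in Wasserstein distance. They are Lipschitz on the line \cite{JMP} and continuous in any dimension \cite{AJ}. The backward projection is non-expansive in $\mu$ and locally $1/2$-H\"older in $\nu$ \cite{KKN,AJ} (see also \cite{DFN}). Kim, Kim and Natale \cite{KKN} also proved a H\"older estimate for the forward projection when $\nu$ has a density bounded above and below on a compact convex set.

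Wasserstein distances do not detect fine oscillations, however. These results therefore leave open whether the \emph{densities} of the projections are stable, even for smooth data. Here we settle this question. We use the distance
\[
\mathsf{d}(\rho,\sigma)\coloneqq W_2(\rho,\sigma)+\|\rho-\sigma\|_{\TV}\,,
\]
where the total variation is normalized to be the $L^1$ distance between densities.

\subsection{Metric extrapolation}\label{sec:introextra}
For $t>1$, the metric extrapolation \cite{GNT} of a pair $(\nu_0,\nu_1)$ is the measure
\[
\mathscr{E}^t(\nu_0,\nu_1)\coloneqq\argmin_\rho\left\{\frac{W_2^2(\rho,\nu_1)}{2(t-1)}-\frac{W_2^2(\rho,\nu_0)}{2t}\right\}.
\]
Let $\nu_0,\nu_1\in\Pac$, $\theta\coloneqq(t-1)/t$ and $D^\lambda(x)\coloneqq\lambda x$. By \cite[Theorem 1]{KKN}, there are unique minimizing geodesics $\gamma,\tilde\gamma:[0,t]\to\mc{P}_2(\R^d)$ which end at $\mathscr{E}^t(\nu_0,\nu_1)$ and satisfy $\gamma(1)=\nu_1$ and $\tilde\gamma(0)=\nu_0$. They carry the two projections:
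\[
\gamma(0)=\mathscr{P}^{cx}_{\preceq\nu_0}(D^{1/\theta}_\#\nu_1)\,,\qquad\tilde\gamma(1)=\mathscr{P}^{cx}_{\nu_1\preceq}(D^\theta_\#\nu_0)\,.
\]
Particles may collide at time $t$, so that the extrapolation can be singular. The groups of particles that collide correspond to the faces of a convex potential, and our analysis is mostly about these faces.

\subsection{Main results}
Our main result (Theorem \ref{th:main}) is that, for every $d\geq1$,
\[
(\mu,\nu)\longmapsto\big(\mathscr{P}^{cx}_{\preceq\nu}(\mu),\mathscr{P}^{cx}_{\mu\preceq}(\nu)\big)\quad\text{maps }\big(\Pac,\mathsf{d}\big)^2\text{ continuously into itself.}
\]
We need no bound on the densities, no regularity, and no condition on the supports. Moreover, there is a single $1$-Lipschitz map $T$ sending $\mu$ to $\bar\mu$ and $\bar\nu$ to $\nu$, and we show that its Jacobian matrix $\nabla T$ is stable in $L^q(\mu+\bar\nu)$ for all $q<\infty$. Absolute continuity cannot be dropped for either measure, and there is no modulus of continuity valid for all data (Remark \ref{rem:sharp}).

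The same question can be answered for the extrapolation of absolutely continuous data (Proposition \ref{prop:extra}). The measures $\gamma(s)$ and $\tilde\gamma(s)$ are stable in total variation for all $s<t$. At $s=t$, the largest possible jump in total variation is exactly twice the mass of the singular part of $\mathscr{E}^t(\nu_0,\nu_1)$.

For classical optimal transport, strong convergence of the Jacobians was proved by De Philippis and Figalli \cite{DF}, for densities bounded above and below and a convex target. There the Monge--Amp\`ere equation prescribes $\det\nabla T$ in terms of the data. In our problem one marginal of each transport is unknown, and the data only constrain averages along the faces of the potential. These faces may have any dimension and need not form a regular foliation.

We replace the missing equation with a conservation law. For any convex function $\psi:\R^d\to\R$ we prove that, outside a Lebesgue null set,
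\[
\text{the pseudo-inverse of }\nabla^2\psi\text{ is affine on each level set of }\nabla\psi
\]
(Theorem \ref{th:faces}). For smooth developable surfaces this is the classical fact that the radius of curvature is affine along the rulings \cite{Massey}. For general convex functions, the closest result we know of is that of Caravenna and Daneri \cite{CD} on the disintegration of the Lebesgue measure along faces.

Finally, we prove a quantitative estimate. Let $\mu_*=e^{-V}$ and $\nu_*=e^{-W}$ in $\Pac$ satisfy $\nabla^2V\le\alpha I\le\nabla^2W$ for some $\alpha>0$. Then for all $\mu,\nu\in\Pac$ the relative entropies satisfy
\[
\mc{H}(\bar\mu\,|\,\bar\mu_*)+\mc{H}(\bar\nu\,|\,\bar\nu_*)\le\mc{H}(\mu\,|\,\mu_*)+\mc{H}(\nu\,|\,\nu_*)\,,
\]
where $\bar\mu_*,\bar\nu_*$ are the projections of the pair $(\mu_*,\nu_*)$ (Theorem \ref{th:entropy}).

Two ingredients come from earlier work. The first is the description of the projections by a martingale which moves inside the faces \cite{GJ,KR,GLS}. The second is a Jensen inequality for the Hessian along this martingale. It appears in a recent note of Gozlan \cite{Gozlan}, and in the form we need in the work of Ruan \cite{Ruan}; both use it to prove contraction theorems. Theorem \ref{th:entropy} follows rather quickly from this inequality. Theorem \ref{th:main} requires in addition enough test fields for which it is an \emph{equality}, and this is what Theorem \ref{th:faces} provides.

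\section{Projections in convex order and faces of the potential}
In this section we describe the two projections and their densities, and we derive the inequality on which the stability proof is based.

We write $M[u]\coloneqq\langle Mu,u\rangle$ for a symmetric matrix $M$, and $M^+$ for its Moore--Penrose pseudo-inverse. Let $\mc{C}$ be the set of convex functions $\psi\in C^1(\R^d)$ with $1$-Lipschitz gradient. For $\psi\in\mc{C}$ we set
\[
T\coloneqq\Id-\nabla\psi\,,\qquad B\coloneqq\nabla^2\psi\,,\qquad J\coloneqq\det(I-B)\,,\qquad A\coloneqq(I-B)^{-1}-I\,.
\]
Here $0\le B\le I$, we put $B=I$ on the null set where $\nabla\psi$ is not differentiable, and $A\geq0$ is defined on $\{J>0\}$. The map $T$ is also the $1$-Lipschitz gradient of a convex function. The level sets of $\nabla\psi$ are the \emph{faces} of $\psi$. They are convex, and $\psi$ is affine on each of them.

We call $(\psi,X,Z)$ an \emph{optimal triple} for $(\mu,\nu)$ if $\psi\in\mc{C}$ and $X,Z$ are square integrable random vectors such that
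\begin{equation}\label{eq:triple}
X\sim\mu\,,\qquad T(Z)\sim\nu\,,\qquad\E[Z|X]=X\,,\qquad\nabla\psi(Z)=\nabla\psi(X)\ \text{ a.s.}
\end{equation}
The last two conditions imply
\begin{equation}\label{eq:flat}
\E[\psi(Z)|X]=\psi(X)\,,\qquad\E[T(Z)|X]=T(X)\,.
\end{equation}

\begin{lemma}[see \cite{GJ,KR,GLS}]\label{lem:triple}
Every pair $\mu,\nu\in\Pac$ has an optimal triple. For any optimal triple, $T(X)\sim\bar\mu$ and $Z\sim\bar\nu$.
\end{lemma}
\begin{proof}
We include the short argument. Let $S$ be the optimal map from $\mu$ to $\bar\mu$. By Strassen's theorem there are $X\sim\mu$ and $Y\sim\nu$ with $\E[Y|X]=S(X)$. Set $P\coloneqq X-S(X)$. The map $S$ is the projection of $\Id$ in $L^2(\mu)$ onto the convex set $\{S':S'_\#\mu\preceq\nu\}$, and this set contains $x\mapsto\E[Y'|X=x]$ for every coupling $(X,Y')$ of $\mu$ and $\nu$. Therefore $\E\langle P,Y'\rangle\le\E\langle P,Y\rangle$, so that $(Y,P)$ is an optimal coupling of its marginals. Hence $P\in\partial w(Y)$ a.s.\ for some proper l.s.c.\ convex function $w$. The closed convex set $\partial w^*(P)$ contains $Y$, so it also contains $\E[Y|X]=S(X)$. The Moreau envelope $\psi(x)\coloneqq\inf_y\{w(y)+|x-y|^2/2\}$ belongs to $\mc{C}$, and $\nabla\psi(y+p)=p$ whenever $p\in\partial w(y)$. Thus \eqref{eq:triple} holds with $Z\coloneqq Y+P$.

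Now take any optimal triple, and set $P\coloneqq\nabla\psi(X)$ and $w(y)\coloneqq\sup_z\{\psi(y+z)-|z|^2/2\}$. The function $w$ is convex and l.s.c., and the expression in the supremum is concave in $z$. Hence, for all $x$,
\begin{equation}\label{eq:w}
w(T(x))=\psi(x)-\tfrac12|\nabla\psi(x)|^2\,,\qquad\nabla\psi(x)\in\partial w(T(x))\,.
\end{equation}
If $\rho,\sigma\in\mc{P}_2(\R^d)$ satisfy $\mu\preceq\rho$ and $\sigma\preceq\nu$, then by \eqref{eq:flat} and \eqref{eq:w}
\[
\tfrac12W_2^2(\rho,\sigma)\geq\int\psi\,\ed\rho-\int w\,\ed\sigma\geq\int\psi\,\ed\mu-\int w\,\ed\nu=\tfrac12\E|P|^2\,.
\]
The couplings $(X,T(X))$ and $(Z,T(Z))$ have admissible marginals and attain this bound. We conclude by uniqueness of the projections.
\end{proof}

We will use the following consequences of the area formula. Let $F$ be the Lipschitz gradient of a convex function, and let $\Omega_F$ be the set where $F$ is differentiable with $\det\nabla F>0$. The level sets of $F$ are convex, so $F^{-1}(F(x))=\{x\}$ for $x\in\Omega_F$. For every Borel set $E$ and every Borel function $u\geq0$,
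\begin{equation}\label{eq:area}
|F(\R^d\setminus\Omega_F)|=0\,,\qquad\int_Eu(F)\det\nabla F\,\ed x=\int_{F(E\cap\Omega_F)}u\,\ed y\,.
\end{equation}
In particular, if $\rho=r\,\ed x$, the singular part of $F_\#\rho$ has mass $\rho(\R^d\setminus\Omega_F)$. The density $h$ of its absolutely continuous part vanishes outside $F(\Omega_F)$ and satisfies $h(F)\det\nabla F=r$ a.e.\ on $\Omega_F$.

\begin{lemma}\label{lem:density}
Let $\mu=f\,\ed x$ and $\nu=g\,\ed x$ be in $\Pac$, with optimal triple $(\psi,X,Z)$. Then $J>0$ $(\mu+\bar\nu)$-a.e., and $\bar\mu,\bar\nu$ have densities $\bar f,\bar g$ such that
\begin{equation}\label{eq:densities}
\bar g=g(T)\,J\quad\text{a.e.}\,,\qquad f=\bar f(T)\,J\quad\mu\text{-a.e.}
\end{equation}
Moreover, for every square integrable random vector $U$,
\begin{equation}\label{eq:jensen}
B(X)\big[\E[U|X]\big]\le\E\big[B(Z)[U]\,\big|\,X\big]\quad\text{a.s.}
\end{equation}
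\end{lemma}
(Inequality \eqref{eq:jensen} is \cite[Lemma 3.1]{Gozlan} for constant $U$, and \cite[(3.9)]{Ruan} for bounded $U$.)
\begin{proof}
Since $T_\#\bar\nu=\nu$ is absolutely continuous, \eqref{eq:area} shows that $\bar\nu$ is concentrated on $\Omega_T=\{J>0\}$ and that $\bar\nu(E)=\nu(T(E\cap\Omega_T))=\int_Eg(T)J\,\ed x$.

Let $\bar U\coloneqq\E[U|X]$. Jensen's inequality and \eqref{eq:flat} give, for $s>0$,
\[
\psi(X+s\bar U)+\psi(X-s\bar U)-2\psi(X)\le\E\big[\psi(Z+sU)+\psi(Z-sU)-2\psi(Z)\,\big|\,X\big]\,.
\]
The integrand lies between $0$ and $s^2|U|^2$, and $X,Z$ have absolutely continuous laws. Dividing by $s^2$ and letting $s\to0$ we obtain \eqref{eq:jensen}. For constant $U$ it reads
\begin{equation}\label{eq:matrix}
I-B(X)\geq\E[I-B(Z)\,|\,X]\,.
\end{equation}
The right-hand side is positive definite, so $J(X)>0$ a.s. The claims on $\bar\mu=T_\#\mu$ follow from \eqref{eq:area}.
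\end{proof}

By Brenier's theorem, $T$ is the optimal map from $\mu$ to $\bar\mu$ and from $\bar\nu$ to $\nu$. Consequently $T$, and then also $B$, are determined $(\mu+\bar\nu)$-a.e., independently of the triple.

\begin{lemma}\label{lem:basic}
In the setting of Lemma \ref{lem:density}, let $S$ be a square integrable random vector, let $v\in L^2(\mu;\R^d)$, and set $\eta\coloneqq B(X)v(X)$. Then
\[
\E\,A(Z)[S]\geq\E\big[2\langle\eta,S\rangle+|\eta|^2-\langle\eta,v(X)\rangle\big]+\E\,|B(Z)(S+\eta)-\eta|^2\,.
\]
\end{lemma}
\begin{proof}
Set $U\coloneqq S+\eta$ and $M\coloneqq I-B(Z)$, so that $S-MU=B(Z)U-\eta$. Expanding $M^{-1}[S-MU]$ and using $M^{-1}\geq I$, we find
\[
A(Z)[S]=B(Z)[U]-|\eta|^2+M^{-1}[S-MU]\geq B(Z)[U]-|\eta|^2+|B(Z)U-\eta|^2\,.
\]
Since $B(X)\geq0$, we have $B(X)[u]\geq2\langle\eta,u\rangle-\langle\eta,v(X)\rangle$ for all $u\in\R^d$. Together with \eqref{eq:jensen} this gives $\E\,B(Z)[U]\geq\E[2\langle\eta,S+\eta\rangle-\langle\eta,v(X)\rangle]$, and the result follows.
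\end{proof}

\section{The inverse Hessian along the faces of a convex function}
In this section we prove the structure theorem announced in the introduction. It does not involve any transport problem.

\begin{theorem}\label{th:faces}
Let $\psi:\R^d\to\R$ be convex, and let $\nabla^2\psi$ be its Hessian in the sense of Alexandrov. There exist Borel maps $R,C_0,\dots,C_d:\R^d\to\R^{d\times d}$ such that, for Lebesgue-a.e.\ $x$ and with $p=\nabla\psi(x)$, the matrix $R(p)$ is the orthogonal projection onto the range of $\nabla^2\psi(x)$, and
\begin{equation}\label{eq:affine}
\big(\nabla^2\psi(x)\big)^+=C_0(p)+\sum_{i=1}^dx_i\,C_i(p)\,.
\end{equation}
\end{theorem}

One cannot argue on one face at a time. For instance, $\psi(x)=x_2^2/(2-2x_1^2)$ is convex near the origin, and on the face $\{x_2=0\}$ the pseudo-inverse of its Hessian is $(1-x_1^2)\,e_2\otimes e_2$. Instead, we construct functions which are affine on every face, tend to zero, and stay bounded in $H^1$. The theorem will follow from the weak convergence of their gradients to zero. The construction uses the logarithmic Laplace transform of a log-concave measure, a tool we borrow from \cite{Klartag,BE}.

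\begin{proof}
Until the last step we assume $\psi\in\mc{C}$. We denote by $\mathfrak{g}$ the standard Gaussian measure, and by $C$ constants which depend only on $d$.

\emph{Step 1: functions which are affine on faces.} Let $\hat x\coloneqq(1,x)\in\R^{d+1}$, and let $\mc{A}$ be the space of functions which are a.e.\ equal to $\langle c(\nabla\psi(x)),\hat x\rangle$ for some Borel map $c$. It is stable under multiplication by Borel functions of $\nabla\psi$.

It is also closed under a.e.\ convergence. Indeed, let $u_k\in\mc{A}$ converge a.e.\ to a finite function $u$. Consider expectations under the probability measure proportional to $(1+\sup_k|u_k|^2)^{-1}\mathfrak{g}$, and set $G\coloneqq\E[\hat x\otimes\hat x\,|\,\nabla\psi]$. Since $\hat x$ lies a.s.\ in the range of $G$,
\[
u_k=\big\langle G^+\,\E[u_k\hat x\,|\,\nabla\psi],\hat x\big\rangle\quad\text{a.e.}
\]
By dominated convergence $u$ satisfies the same identity, so $u\in\mc{A}$.

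\emph{Step 2: an exponential family.} For $\varepsilon\in(0,1]$ and $\xi\in\R^d$, consider the log-concave probability density
\[
\rho_{\varepsilon,\xi}(y)\coloneqq\exp\Big(\langle\xi,y\rangle-\frac{\psi(y)}{\varepsilon}-\frac{|y|^2}{2}-\Lambda_\varepsilon(\xi)\Big)\,.
\]
The normalizing function $\Lambda_\varepsilon$ is smooth. Its first three derivatives are the mean, the covariance and the third central moment of $\rho_{\varepsilon,\xi}$. We evaluate them at $\xi=\nabla\psi(x)/\varepsilon$ and call the results $b_\varepsilon(x)$, $\Sigma_\varepsilon(x)$ and $\Theta_\varepsilon(x)$. They are smooth functions of $\nabla\psi(x)$.

The Hessian of $-\log\rho_{\varepsilon,\xi}$ lies between $I$ and $(2/\varepsilon)I$. Hence the Brascamp--Lieb \cite{BL} and Cram\'er--Rao inequalities give
\begin{equation}\label{eq:cov}
\tfrac{\varepsilon}{2}I\le\Sigma_\varepsilon\le I\,.
\end{equation}
Every log-concave density $r$ on $\R^d$ with mean zero and identity covariance satisfies $r(z)\le Ce^{-|z|/C}$ \cite[Theorem 2]{KS}, and $\sup r\geq1/C$ by Chebyshev's inequality. We apply this to the affine normalization of $\rho_{\varepsilon,\xi}$. First, for all $z_1,z_2,z_3\in\R^d$,
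\begin{equation}\label{eq:third}
|\Theta_\varepsilon(z_1,z_2,z_3)|\le C\,|\Sigma_\varepsilon^{1/2}z_1|\,|\Sigma_\varepsilon^{1/2}z_2|\,|\Sigma_\varepsilon^{1/2}z_3|\,.
\end{equation}
Second, for $\xi=\nabla\psi(x)/\varepsilon$ the function $y\mapsto\langle\xi,y\rangle-\psi(y)/\varepsilon$ is maximal at $x$. Thus $\rho_{\varepsilon,\xi}(x)\geq e^{-|x|^2/2}\sup\rho_{\varepsilon,\xi}$, and therefore
\begin{equation}\label{eq:mode}
|\Sigma_\varepsilon^{-1/2}(x-b_\varepsilon)|\le C(1+|x|^2)\,,\qquad|b_\varepsilon|\le C(1+|x|^2)\,,
\end{equation}
where the second bound follows from the first one and \eqref{eq:cov}.

Set $N_\varepsilon\coloneqq\varepsilon\Sigma_\varepsilon^{-1}$, so that $0<N_\varepsilon\le2I$. The map $b_\varepsilon$ is Lipschitz with $\nabla b_\varepsilon=N_\varepsilon^{-1}B$ a.e., and so $\operatorname{div}b_\varepsilon=\tr(N_\varepsilon^{-1}B)\geq0$. Integrating by parts and using \eqref{eq:mode}, we obtain the key bound
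\begin{equation}\label{eq:div}
\int(1+|x|^2)^2\,\tr(N_\varepsilon^{-1}B)\,\ed\mathfrak{g}\le C\,.
\end{equation}

\emph{Step 3: a null sequence.} For a unit vector $a$, consider the locally Lipschitz function
\[
\phi_{\varepsilon,a}(x)\coloneqq\langle N_\varepsilon(x)a,\,x-b_\varepsilon(x)\rangle\,.
\]
By \eqref{eq:cov} and \eqref{eq:mode}, $|\phi_{\varepsilon,a}|\le C\sqrt{\varepsilon}\,(1+|x|^2)$. The chain rule gives
\begin{equation}\label{eq:grad}
\nabla\phi_{\varepsilon,a}=N_\varepsilon a-BQ_\varepsilon a\quad\text{a.e.},
\end{equation}
where the matrix $Q_\varepsilon(x)$ is defined by
\[
\langle Q_\varepsilon a,z\rangle\coloneqq\langle a,z\rangle+\Theta_\varepsilon\big(\Sigma_\varepsilon^{-1}a,\,\Sigma_\varepsilon^{-1}(x-b_\varepsilon),\,z\big)\,.
\]
Note that the entries of $Q_\varepsilon$ belong to $\mc{A}$. Since $B^2\le B$, for $|z|=1$ we have $|\Sigma_\varepsilon^{1/2}Bz|^2\le\tr(\Sigma_\varepsilon B)=\varepsilon\tr(N_\varepsilon^{-1}B)$. Hence \eqref{eq:cov}, \eqref{eq:third} and \eqref{eq:mode} imply
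\[
|\nabla\phi_{\varepsilon,a}|^2\le C+C(1+|x|^2)^2\,\tr(N_\varepsilon^{-1}B)\,.
\]
By \eqref{eq:div}, the gradients $\nabla\phi_{\varepsilon,a}$ are bounded in $L^2(\mathfrak{g})$. As $\phi_{\varepsilon,a}\to0$ locally uniformly, they converge weakly to zero when $\varepsilon\to0$.

\emph{Step 4: passing to the limit.} Along a sequence $\varepsilon\to0$, the matrices $N_\varepsilon$ converge weakly in $L^2(\mathfrak{g})$ to some $N\geq0$. By \eqref{eq:grad}, so do the matrices $BQ_\varepsilon$. Mazur's lemma provides convex combinations $(N^k,Q^k)$ of the pairs $(N_\varepsilon,Q_\varepsilon)$ such that
\[
N^k\to N\quad\text{and}\quad BQ^k\to N\qquad\text{a.e.}
\]
In particular $N$ is a.e.\ equal to a Borel function of $\nabla\psi$, and its range is contained in that of $B$.

For the opposite inclusion, we use that $M\mapsto\tr(M^{-1}B)$ is convex on positive definite matrices. By \eqref{eq:div} and Fatou's lemma, $\kappa\coloneqq\liminf_k\tr((N^k)^{-1}B)$ is finite a.e. Since $B\le\tr((N^k)^{-1}B)\,N^k$, we get $B\le\kappa N$. Thus $B$ and $N$ have the same range a.e., and the orthogonal projection onto it, $B^+B=NN^+$, is a Borel function $R$ of $\nabla\psi$. Finally,
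\[
R(\nabla\psi)\,Q^kN^+=B^+(BQ^k)N^+\longrightarrow B^+NN^+=B^+\quad\text{a.e.}
\]
The entries on the left belong to $\mc{A}$. By Step 1 so do those of $B^+$, which is \eqref{eq:affine}.

\emph{Step 5: general convex functions.} Let $w:\R^d\to\R$ be convex, let $\psi\in\mc{C}$ be its Moreau envelope, and let $E$ be a null set outside which $\nabla\psi$ is differentiable and the conclusion holds for $\psi$. Then $T(E)$ is null. Let $y\notin T(E)$ be a point where $w$ is twice differentiable, and put $p=\nabla w(y)$ and $x=y+p$. Then $T(x)=y$, so $x\notin E$, and $\nabla\psi(x)=p$. Differentiating the relation $\nabla\psi\in\partial w(T)$ at $x$ gives $B(x)=\nabla^2w(y)(I-B(x))$. Hence $\nabla^2w(y)$ and $B(x)$ have the same range, and $(\nabla^2w(y))^+=B(y+p)^+-R(p)$, which has the required form.
\end{proof}

\begin{remark}
For an optimal triple of absolutely continuous measures, Theorem \ref{th:faces} gives the conservation law $\E[B(Z)^+|X]=B(X)^+$. It should be compared with the one-sided inequality for regularized inverse Hessians in \cite[(3.13)]{Ruan}, which holds on each individual face.
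\end{remark}

\section{Stability of projections in convex order in total variation}
In this section we prove our main result.

\begin{theorem}\label{th:main}
Let $d\geq1$, and let $\mu_n,\nu_n,\mu,\nu\in\Pac$ satisfy $\mathsf{d}(\mu_n,\mu)\to0$ and $\mathsf{d}(\nu_n,\nu)\to0$. Then all the projections are absolutely continuous, and
\[
\mathsf{d}\big(\mathscr{P}^{cx}_{\preceq\nu_n}(\mu_n),\mathscr{P}^{cx}_{\preceq\nu}(\mu)\big)\to0\,,\qquad
\mathsf{d}\big(\mathscr{P}^{cx}_{\mu_n\preceq}(\nu_n),\mathscr{P}^{cx}_{\mu\preceq}(\nu)\big)\to0\,.
\]
Moreover, for any choice of optimal triples, $\nabla T_n\to\nabla T$ in $L^q(\mu+\bar\nu)$ for every $q<\infty$.
\end{theorem}

Let $(\psi_n,X_n,Z_n)$ be optimal triples for $(\mu_n,\nu_n)$. All the associated objects carry the index $n$. Absolute continuity was shown in Lemma \ref{lem:density}. The limits in the statement do not depend on the triple chosen for $(\mu,\nu)$. It is therefore enough to show that every subsequence has a further subsequence along which the conclusions hold for some optimal triple of $(\mu,\nu)$. We do not relabel subsequences.

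\subsection{Weak convergence}
Put $Y_n\coloneqq T_n(Z_n)\sim\nu_n$. The vectors $\E\nabla\psi_n(X_n)=\E X_n-\E Y_n$ are bounded, hence so are the vectors $\nabla\psi_n(0)$. Since $Z_n=Y_n+\nabla\psi_n(X_n)$, the $W_2$-convergence of the data implies that $|X_n|^2+|Z_n|^2$ is uniformly integrable. Along a subsequence, $\nabla\psi_n\to\nabla\psi$ locally uniformly for some $\psi\in\mc{C}$, and $(X_n,Z_n)$ converges in law to some $(X,Z)$. The conditions \eqref{eq:triple} pass to the limit, so $(\psi,X,Z)$ is an optimal triple for $(\mu,\nu)$. In particular $\bar\mu_n\to\bar\mu$ and $\bar\nu_n\to\bar\nu$ in $W_2$, as was known from \cite[Proposition 1.1]{AJ}.

The minors of the Jacobian are weakly-$*$ continuous along locally uniformly convergent equi-Lipschitz sequences \cite[Chapter 8]{Dacorogna}. Thus
\begin{equation}\label{eq:minors}
B_n\rightharpoonup B\,,\qquad\cof\nabla T_n\rightharpoonup\cof\nabla T\,,\qquad J_n\rightharpoonup J\qquad\text{weakly-$*$ in }L^\infty(\R^d)\,.
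\end{equation}
The objects provided by Theorem \ref{th:faces} are only measurable, so we need the following lemma.

\begin{lemma}\label{lem:weak}
The densities $\bar g_n$ are equi-integrable, and the following holds.
\begin{enumerate}
\item If $u$ is Borel with at most quadratic growth, then $\E u(X_n)\to\E u(X)$ and $\E u(Z_n)\to\E u(Z)$.
\item $g_n(T_n(Z_n))-g(T(Z_n))\to0$ in probability.
\item If $c$ is bounded and Borel, then $c(\nabla\psi(Z_n))-c(\nabla\psi(X_n))\to0$ in $L^2$.
\item If $u(x)=c_0(\nabla\psi(x))+\sum_ix_i\,c_i(\nabla\psi(x))$ with bounded Borel $c_0,\dots,c_d$, then $\E[u(Z_n)|X_n]-u(X_n)\to0$ in $L^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\bar\nu_n(E)\le\nu_n(T_n(E))$ and $|T_n(E)|\le|E|$. As the $g_n$ converge in $L^1$, the $\bar g_n$ are equi-integrable. Being tight, they converge to $\bar g$ weakly in $L^1$ by the Dunford--Pettis theorem. Together with $f_n\to f$ in $L^1$ and the uniform integrability of $|X_n|^2+|Z_n|^2$, this gives (1).

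For (2), let $\tilde g$ be continuous, and bound the absolute value of the difference by
\[
|g_n-\tilde g|(Y_n)+|\tilde g(T_n(Z_n))-\tilde g(T(Z_n))|+|\tilde g-g|(T(Z_n))\,.
\]
The middle term tends to zero in probability. After truncation at $1$, the expectation of each of the other two terms tends to $\int\min(1,|g-\tilde g|)\,\ed\nu$. For the first this is because $g_n\to g$ in $L^1$, and for the last it follows from (1). By Lusin's theorem this integral can be made arbitrarily small.

Since $\nabla\psi_n(Z_n)=\nabla\psi_n(X_n)$, we have $\nabla\psi(Z_n)-\nabla\psi(X_n)\to0$ in probability. This proves (3) when $c$ is uniformly continuous. The general case follows from (1), by approximating $c$ in $L^2$ of the common law of $\nabla\psi(X)$ and $\nabla\psi(Z)$.

Finally, by (3) and the uniform integrability of $|Z_n|^2$, the variable $u(Z_n)$ differs by $o(1)$ in $L^2$ from $c_0(\nabla\psi(X_n))+\sum_i(Z_n)_i\,c_i(\nabla\psi(X_n))$. The conditional expectation of the latter given $X_n$ is $u(X_n)$, which proves (4).
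\end{proof}

\subsection{Stability of the Jacobians}
The idea is the following. On the side of $\bar\nu_n$, the product of $A_n$ with the Jacobian $J_n$ is a combination of minors, so it passes to the weak limit. On the side of $\mu_n$, the lower bound of Lemma \ref{lem:basic} is strictly convex in $B_nv$, so oscillations increase it. By Theorem \ref{th:faces} we can choose test fields for which the two sides agree in the limit problem, and this rules out oscillations.

\begin{proposition}\label{prop:hessian}
Both $(B_n-B)(X_n)$ and $(B_n-B)(Z_n)$ tend to zero in probability.
\end{proposition}
\begin{proof}
\emph{Step 1: the test fields.} Apply Theorem \ref{th:faces} to $\psi$. Fix $e\in\R^d$ and $m\geq1$, and let $E_m\coloneqq\{p:\max_i|C_i(p)|\le m\}$. With $p=\nabla\psi(x)$, define
\[
v(x)\coloneqq\mathbf{1}_{E_m}(p)\Big(C_0(p)+\sum_ix_iC_i(p)\Big)e\,,\qquad\zeta(x)\coloneqq\mathbf{1}_{E_m}(p)R(p)e\,,\qquad u\coloneqq v-\zeta\,.
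\]
Then $Bv=\zeta$ and $u=(I-B)v$ a.e., and hence $A[u]=\langle\zeta,u\rangle$ a.e.\ on $\{J>0\}$. The function $\langle\zeta,u\rangle$ is affine on each face, with bounded coefficients. Therefore, by \eqref{eq:triple},
\begin{equation}\label{eq:conservation}
\ell\coloneqq\E\,A(Z)[u(Z)]=\E\langle\zeta,u\rangle(Z)=\E\langle\zeta,u\rangle(X)\,.
\end{equation}

\emph{Step 2: upper bound.} For $L\geq1$ let
\[
K\coloneqq\{x:\ |x|\le L,\ L^{-1}\le g(T(x))\le L,\ J(x)>0\}\,,\qquad\delta_L^2\coloneqq\int_{\R^d\setminus K}|u|^2\,\ed\bar\nu\,.
\]
By \eqref{eq:densities}, $\delta_L\to0$ as $L\to\infty$. Define
\[
\chi_n\coloneqq\mathbf{1}_K\,\min\Big(1,\frac{g(T)}{g_n(T_n)}\Big)^{1/2}\,,\qquad S_n\coloneqq\chi_n(Z_n)\,u(Z_n)\,.
\]
By points (1) and (2) of Lemma \ref{lem:weak},
\begin{equation}\label{eq:cut}
\limsup_n\|S_n-u(Z_n)\|_{L^2}\le\delta_L\,.
\end{equation}
The matrix $\cof\nabla T_n-J_nI$ is positive semidefinite a.e., and it equals $J_nA_n$ on $\{J_n>0\}$. Since $\bar g_n=g_n(T_n)J_n$ and $\chi_n^2\,g_n(T_n)\le\mathbf{1}_K\,g(T)$, we have
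\[
\E\,A_n(Z_n)[S_n]\le\int_Kg(T)\,(\cof\nabla T_n-J_nI)[u]\,\ed x\,.
\]
By \eqref{eq:minors}, the right-hand side tends to $\int_KA[u]\,\ed\bar\nu$. Hence
\begin{equation}\label{eq:upper}
\limsup_n\E\,A_n(Z_n)[S_n]\le\ell\,.
\end{equation}

\emph{Step 3: lower bound.} We apply Lemma \ref{lem:basic} to the $n$-th triple, with $S_n$ and $\eta_n\coloneqq B_n(X_n)v(X_n)$. The vectors $\eta_n$ are functions of $X_n$ and are bounded in $L^2$. By \eqref{eq:cut} and Lemma \ref{lem:weak}(4),
\[
\limsup_n\big|\E\langle\eta_n,S_n-u(X_n)\rangle\big|\le C\delta_L\,,
\]
with $C$ independent of $L$. At the point $X_n$ we have the identity
\[
2\langle\eta_n,u\rangle+|\eta_n|^2-\langle\eta_n,v\rangle=B_n[v]-|\zeta|^2+|\eta_n-\zeta|^2\,.
\]
Now $(1+|x|^2)f_n\to(1+|x|^2)f$ in $L^1$, and $v$ has linear growth. Thus \eqref{eq:minors} and \eqref{eq:conservation} give
\[
\int\big(B_n[v]-|\zeta|^2\big)\,\ed\mu_n\longrightarrow\int\big(\langle\zeta,v\rangle-|\zeta|^2\big)\,\ed\mu=\ell\,.
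\]
Inserting these relations into Lemma \ref{lem:basic} and comparing with \eqref{eq:upper}, we obtain
\begin{equation}\label{eq:squeeze}
\limsup_n\Big(\E|\eta_n-\zeta(X_n)|^2+\E|B_n(Z_n)(S_n+\eta_n)-\eta_n|^2\Big)\le2C\delta_L\,.
\end{equation}
The first term does not depend on $L$, so it tends to zero. By Lemma \ref{lem:weak}(3), also $\eta_n-\zeta(Z_n)\to0$ in $L^2$. Since $u+\zeta=v$, we deduce from \eqref{eq:cut} and \eqref{eq:squeeze} that
\[
\limsup_n\|(B_nv-\zeta)(Z_n)\|_{L^2}\le\sqrt{2C\delta_L}+\delta_L\,.
\]
We let $L\to\infty$. As $\zeta=Bv$, we have shown that $(B_n-B)v$ tends to zero in $L^2$ both at $X_n$ and at $Z_n$.

\emph{Step 4: conclusion.} We have $v=B^+e$ a.e.\ on $\{\nabla\psi\in E_m\}$. Letting $e$ run through a basis, letting $m\to\infty$, and using Lemma \ref{lem:weak}(1), we find that $(B_n-B)B^+$ tends to zero in probability at $X_n$ and at $Z_n$. Multiplying on the right by $B$, the same holds for $(B_n-B)R$, where $R$ stands for $R(\nabla\psi)$.

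It remains to treat the kernel of $B$. Since $B(I-R)=0$ and $0\le B_n\le I$, the Hilbert--Schmidt norm satisfies
\[
|(B_n-B)(I-R)|^2\le\tr\big(B_n(I-R)\big)\,.
\]
By \eqref{eq:minors} the right-hand side tends to zero in $L^1_{loc}(\R^d)$. The densities $f_n$ and $\bar g_n$ are tight and equi-integrable, so it also tends to zero in probability at $X_n$ and at $Z_n$.
\end{proof}

\subsection{Stability of the forward and backward projections}
To pass from Jacobians to image measures we use the following lemma, a variant for monotone maps of results in \cite{ABP}. We denote by $\sigma^{\perp}$ the singular part of a measure $\sigma$.

\begin{lemma}\label{lem:push}
Let $F_n,F$ be Lipschitz gradients of convex functions on $\R^d$ with $F_n\to F$ pointwise. Let $\rho_n=r_n\,\ed x$ and $\rho=r\,\ed x$ be probability measures with $r_n\to r$ in $L^1$, and assume that $\nabla F_n\to\nabla F$ in $\rho$-measure. Then $\sigma_n\coloneqq(F_n)_\#\rho_n$ and $\sigma\coloneqq F_\#\rho$ satisfy
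\[
\limsup_n\|\sigma_n-\sigma\|_{\TV}\le2\,\sigma^\perp(\R^d)\,.
\]
\end{lemma}
\begin{proof}
Let $h$ be the density of $\sigma-\sigma^\perp$, and let $\tilde h\geq0$ be continuous with compact support. By \eqref{eq:area}, $F_n$ sends the measure $\min(r_n,\tilde h(F_n)\det\nabla F_n)\,\ed x$ to a measure which lies below both $\sigma_n$ and $\tilde h\,\ed y$. By dominated convergence, its mass tends to
\[
\int\min\big(r,\tilde h(F)\det\nabla F\big)\,\ed x=\int\min(h,\tilde h)\,\ed y\,.
\]
Therefore $\liminf_n(\sigma_n\wedge\sigma)(\R^d)\geq\int h-2\|h-\tilde h\|_{L^1}$. We let $\tilde h\to h$ and recall that $\|\sigma_n-\sigma\|_{\TV}=2-2(\sigma_n\wedge\sigma)(\R^d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Convergence in $W_2$ has already been shown. By Lemma \ref{lem:weak}(1), the variables $g(T(Z_n))$ and $J(Z_n)$ converge in law to $g(T(Z))$ and $J(Z)$, which are a.s.\ positive and finite. Hence Lemma \ref{lem:weak}(2) and Proposition \ref{prop:hessian} imply that
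\[
\frac{\bar g(Z_n)}{\bar g_n(Z_n)}=\frac{g(T(Z_n))}{g_n(T_n(Z_n))}\,\frac{J(Z_n)}{J_n(Z_n)}\longrightarrow1\quad\text{in probability.}
\]
It follows that $\int\min(\bar g_n,\bar g)=\E\min(1,\bar g(Z_n)/\bar g_n(Z_n))\to1$, that is, $\bar\nu_n\to\bar\nu$ in total variation.

Since $\mu_n+\bar\nu_n\to\mu+\bar\nu$ in total variation and the $B_n$ are bounded, Proposition \ref{prop:hessian} now gives $B_n\to B$ in $L^q(\mu+\bar\nu)$ for all $q<\infty$. Finally, Lemma \ref{lem:push} with $F_n=T_n$ and $\rho_n=\mu_n$ shows that $\bar\mu_n\to\bar\mu$ in total variation, because $\bar\mu$ has no singular part.
\end{proof}

\begin{remark}\label{rem:sharp}
Convergence of the data in total variation cannot be dropped, since $(\bar\mu,\bar\nu)=(\mu,\nu)$ when $\mu\preceq\nu$. For the other assumption, note that translating $\nu$ translates $\bar\mu$ by the same vector, and translating $\mu$ translates $\bar\nu$. Take $d=1$. The backward projection is then discontinuous for $\mathsf{d}$ at $\mu=\delta_0$, $\nu$ uniform on $[-2,2]$. The forward projection is discontinuous at $\mu$ uniform on $[-1,1]$, $\nu=(\delta_{-1}+\delta_1)/2$.

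If $\delta_0$ is replaced by the uniform law on $[-\varepsilon,\varepsilon]$ in the first example, then translating $\nu$ by $2\varepsilon$ moves $\bar\mu$ by $2$ in total variation. So no modulus of continuity holds for all densities. On the other hand, let the data vary in a $\mathsf{d}$-compact subset of $\Pac$, such as the densities supported in a given ball with a given bound on the $BV$ norm. Theorem \ref{th:main} then yields a (non-explicit) modulus $\omega$ which bounds the total variation distances between the projections of $(\mu,\nu)$ and those of $(\tilde\mu,\tilde\nu)$ by $\omega(W_2(\mu,\tilde\mu)+W_2(\nu,\tilde\nu))$.
\end{remark}

\subsection{Stability of the metric extrapolation}
We now transfer Theorem \ref{th:main} to the geodesics $\gamma$ and $\tilde\gamma$ of Section \ref{sec:introextra}.

\begin{proposition}\label{prop:extra}
Fix $t>1$, and let $\nu_0^n\to\nu_0$ and $\nu_1^n\to\nu_1$ in $(\Pac,\mathsf{d})$. For every $s\in[0,t)$, the associated geodesics satisfy $\gamma_n(s)\to\gamma(s)$ and $\tilde\gamma_n(s)\to\tilde\gamma(s)$ in total variation. Moreover,
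\begin{equation}\label{eq:extra}
\limsup_n\|\mathscr{E}^t(\nu_0^n,\nu_1^n)-\mathscr{E}^t(\nu_0,\nu_1)\|_{\TV}\le2\,\mathscr{E}^t(\nu_0,\nu_1)^\perp(\R^d)\,,
\end{equation}
and for every $(\nu_0,\nu_1)$ there is a sequence for which equality holds. In particular, $\mathscr{E}^t$ is continuous in total variation at a point of $(\Pac,\mathsf{d})^2$ if and only if its value there is absolutely continuous.
\end{proposition}
\begin{proof}
Take an optimal triple for $\mu\coloneqq D^{1/\theta}_\#\nu_1$ and $\nu\coloneqq\nu_0$, and set
\[
F_s\coloneqq s\theta\,\Id+(1-s)T=\Big(1-\frac st\Big)T+s\theta\,\nabla\psi\,,\qquad s\in[0,t]\,.
\]
By \cite[Theorem 1]{KKN}, $\gamma$ is the linear continuation of the optimal transport from $\bar\mu=T_\#\mu$ to $\nu_1=D^\theta_\#\mu$, that is, $\gamma(s)=(F_s)_\#\mu$. As $F_t=(t-1)\nabla\psi$, we get from \eqref{eq:triple} that $\mathscr{E}^t(\nu_0,\nu_1)=(F_t)_\#\mu=(F_t)_\#\bar\nu$. By \eqref{eq:w}, $(F_0,F_t)_\#\bar\nu$ is an optimal coupling of $\nu_0$ and $\mathscr{E}^t(\nu_0,\nu_1)$, and hence $\tilde\gamma(s)=(F_s)_\#\bar\nu$.

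Each $F_s$ is the Lipschitz gradient of a convex function. For $s<t$, the matrix $\nabla F_s\geq(1-s/t)\nabla T$ is invertible $(\mu+\bar\nu)$-a.e., so $\gamma(s)$ and $\tilde\gamma(s)$ are absolutely continuous. The convergence statements and \eqref{eq:extra} follow from Theorem \ref{th:main} and Lemma \ref{lem:push}, applied along subsequences on which $\nabla\psi_n$ converges.

For the equality case, let $\sigma\coloneqq\mathscr{E}^t(\nu_0,\nu_1)$, and let $E$ be a null set carrying $\sigma^\perp$. Translating $\nu_0$ by $a$ replaces $\psi$ by $\psi-\langle a,\cdot\rangle$, and so translates $\sigma$ by $(1-t)a$. By Fubini's theorem, $\sigma^\perp(E+z)=0$ for a.e.\ $z$. For a.e.\ $a$, the singular parts of $\sigma$ and of its translate are therefore mutually singular, and the two measures are at distance at least $2\sigma^\perp(\R^d)$. It suffices to take a sequence of such vectors $a$ tending to zero.
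\end{proof}

\section{Stability of projections in convex order in entropy}
In this section we study the entropy $\mc{H}(\rho)\coloneqq\int r\log r$ of a measure $\rho=r\,\ed x$, and the relative entropy $\mc{H}(\rho\,|\,\sigma)$. Let $M_2^2(\rho)\coloneqq\int|x|^2\,\ed\rho$. Splitting the space at $|x|=e^{s/(d+2)}$, we see that
\begin{equation}\label{eq:tail}
\rho(\log r\le-s)\le\big(M_2^2(\rho)+C_d\big)\,e^{-2s/(d+2)}\,,\qquad s\geq0\,,
\end{equation}
where $C_d$ is the volume of the unit ball. In particular $\mc{H}>-\infty$ on $\Pac$.

\begin{proposition}\label{prop:entropy}
Let $\mu,\nu\in\Pac$ have finite entropy. Then
\begin{equation}\label{eq:submodular}
\mc{H}(\bar\mu)+\mc{H}(\bar\nu)\le\mc{H}(\mu)+\mc{H}(\nu)\,,
\end{equation}
with equality if and only if an optimal triple satisfies $B(Z)=B(X)$ a.s. If, in the setting of Theorem \ref{th:main}, we also have $\mc{H}(\mu_n)\to\mc{H}(\mu)$ and $\mc{H}(\nu_n)\to\mc{H}(\nu)$, then $\mc{H}(\bar\mu_n)\to\mc{H}(\bar\mu)$ and $\mc{H}(\bar\nu_n)\to\mc{H}(\bar\nu)$.
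\end{proposition}
\begin{proof}
By \eqref{eq:densities}, \eqref{eq:matrix}, and the monotonicity and concavity of $\log\det$,
\begin{equation}\label{eq:logJ}
\begin{aligned}
0&\le-\log J(Z)\le\big(\log g(T(Z))\big)_++\big(\log\bar g(Z)\big)_-\,,\\
0&\le-\log J(X)\le-\log\det\E[I-B(Z)|X]\le\E[-\log J(Z)|X]\,.
\end{aligned}
\end{equation}
By \eqref{eq:tail} all these variables are integrable. Using \eqref{eq:densities} again,
\begin{equation}\label{eq:Hformula}
\mc{H}(\bar\mu)=\mc{H}(\mu)-\E\log J(X)\,,\qquad\mc{H}(\bar\nu)=\mc{H}(\nu)+\E\log J(Z)\,,
\end{equation}
and \eqref{eq:submodular} follows. The equality case follows from the strict concavity and strict monotonicity of $\log\det$.

For the last claim, note that $\log g_n(T_n(Z_n))$ converges to $\log g(T(Z))$ in law and in expectation. Its negative part is uniformly integrable by \eqref{eq:tail}, hence so is its positive part. By \eqref{eq:tail} and \eqref{eq:logJ}, the variables $\log J_n(Z_n)$ and $\log J_n(X_n)$ are then uniformly integrable for large $n$. By Theorem \ref{th:main} they converge in law to $\log J(Z)$ and $\log J(X)$, and we can pass to the limit in \eqref{eq:Hformula}.
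\end{proof}

\begin{remark}
For $d=1$, equality always holds in \eqref{eq:submodular}, since $B=0$ a.e.\ on nontrivial faces. For $d\geq2$ the inequality can be strict: take for $\psi$ the Moreau envelope of $|\cdot|$, and let $(X,Z)$ move along rays outside the unit ball. This is why the convergence of the entropies cannot be deduced from \eqref{eq:submodular} and lower semicontinuity alone.
\end{remark}

\begin{theorem}\label{th:entropy}
Let $\mu_*=e^{-V}\ed x$ and $\nu_*=e^{-W}\ed x$ be in $\Pac$, with $V:\R^d\to\R$ and $W:\R^d\to\R\cup\{+\infty\}$ l.s.c. Assume that $\beta|\cdot|^2/2-V$ and $W-\alpha|\cdot|^2/2$ are convex, for some $\alpha,\beta\in\R$. Then, for all $\mu,\nu\in\Pac$,
\begin{equation}\label{eq:relative}
\mc{H}(\bar\mu\,|\,\nu_*)+\mc{H}(\bar\nu\,|\,\mu_*)\le\mc{H}(\mu\,|\,\mu_*)+\mc{H}(\nu\,|\,\nu_*)+\frac{\beta-\alpha}{2}\big(M_2^2(\nu)-M_2^2(\bar\mu)\big)\,.
\end{equation}
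If $\alpha\geq\beta$, then the projections of $(\mu_*,\nu_*)$ are $\bar\mu_*=\nu_*$ and $\bar\nu_*=\mu_*$, and
\begin{equation}\label{eq:nonexp}
\mc{H}(\bar\mu\,|\,\bar\mu_*)+\mc{H}(\bar\nu\,|\,\bar\nu_*)\le\mc{H}(\mu\,|\,\mu_*)+\mc{H}(\nu\,|\,\nu_*)\,.
\end{equation}
The constant one in \eqref{eq:nonexp} is optimal.
\end{theorem}
(By \cite{GJ}, the identity $\bar\mu_*=\nu_*$ for $\alpha\geq\beta$ is equivalent to Caffarelli's contraction theorem \cite{Caffarelli}; it is proved in this form in \cite{FGP,Gozlan}.)
\begin{proof}
The function $V$ is bounded above by a quadratic. It is also bounded below, since the inequality $V(x+z)+V(x-z)\le2V(x)+\beta|z|^2$ gives $1\geq e^{-V(x)}\int e^{-\beta|z|^2/2}\,\ed z$. The function $W$ is bounded below by a quadratic. Hence, for $\rho\in\Pac$,
\[
\mc{H}(\rho\,|\,\mu_*)=\mc{H}(\rho)+\int V\,\ed\rho\,,\qquad\mc{H}(\rho\,|\,\nu_*)=\mc{H}(\rho)+\int W\,\ed\rho\,,
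\]
and no term equals $-\infty$. We may assume that the right-hand side of \eqref{eq:relative} is finite, so that $\mu$ and $\nu$ have finite entropy. The martingales $(X,Z)$ and $(T(X),T(Z))$ have the same increment, and thus
\[
\Delta\coloneqq\E|Z-X|^2=M_2^2(\bar\nu)-M_2^2(\mu)=M_2^2(\nu)-M_2^2(\bar\mu)\,.
\]
Jensen's inequality along these two martingales gives
\[
\int V\,\ed\bar\nu\le\int V\,\ed\mu+\frac\beta2\Delta\,,\qquad\int W\,\ed\bar\mu\le\int W\,\ed\nu-\frac\alpha2\Delta\,.
\]
Adding these inequalities to \eqref{eq:submodular}, we obtain \eqref{eq:relative}.

If $\alpha\geq\beta$, the last term in \eqref{eq:relative} is nonpositive. The choice $(\mu,\nu)=(\mu_*,\nu_*)$ then identifies the projections of this pair, and \eqref{eq:nonexp} follows. Equality holds in \eqref{eq:nonexp} whenever $(\bar\mu,\bar\nu)=(\nu,\mu)$, for example when $\nu=\nu_*$ and $\mu$ is a translate of $\mu_*$.
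\end{proof}

\begin{remark}
Suppose that $\alpha<\beta$, but that the geodesic from $\nu_*$ to $\mu_*$ extends to all positive times, that is, $(\bar\mu_*,\bar\nu_*)=(\nu_*,\mu_*)$. Then \eqref{eq:relative} is still a quantitative stability estimate. Indeed, $\Delta\le2M_2(\nu)\big(W_2(\nu,\nu_*)+W_2(\bar\mu_*,\bar\mu)\big)$, and by \cite[Proposition 4]{KKN}
\[
W_2(\bar\mu_*,\bar\mu)\le W_2(\mu_*,\mu)+\sqrt{\big(W_2(\mu_*,\nu_*)+W_2(\mu_*,\nu)\big)W_2(\nu_*,\nu)}\,.
\]
We do not know whether a H\"older rate in total variation holds at every pair of smooth densities.
\end{remark}

\begin{thebibliography}{99}
\bibitem{ABP} D.~E. Alexandrova, V.~I. Bogachev, and A.~Yu. Pilipenko. On the convergence of induced measures in variation. \emph{Sb. Math.}, 190(9):1229--1245, 1999.
\bibitem{ACJ} A.~Alfonsi, J.~Corbetta, and B.~Jourdain. Sampling of probability measures in the convex order by Wasserstein projection. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 56(3):1706--1729, 2020.
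\bibitem{AJ} A.~Alfonsi and B.~Jourdain. Wasserstein projections in the convex order: regularity and characterization in the quadratic Gaussian case. \emph{Electron. J. Probab.}, 31, Paper No.~64, 2026.
\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22(4):366--389, 1976.
\bibitem{BE} S.~Bubeck and R.~Eldan. The entropic barrier: exponential families, log-concave geometry, and self-concordance. \emph{Math. Oper. Res.}, 44(1):264--276, 2019.
\bibitem{Caffarelli} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214(3):547--563, 2000.
\bibitem{CD} L.~Caravenna and S.~Daneri. The disintegration of the Lebesgue measure on the faces of a convex function. \emph{J. Funct. Anal.}, 258(11):3604--3661, 2010.
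\bibitem{Dacorogna} B.~Dacorogna. \emph{Direct Methods in the Calculus of Variations}. Springer, second edition, 2008.
\bibitem{DF} G.~De~Philippis and A.~Figalli. Second order stability for the Monge--Amp\`ere equation and strong Sobolev convergence of optimal transport maps. \emph{Anal. PDE}, 6(4):993--1000, 2013.
\bibitem{DFN} S.~Di~Marino, S.~Farinelli, and E.~Naldi. On the stability of proximal operators in Wasserstein spaces under different notions of convexity. arXiv:2607.08209, 2026.
\bibitem{FGP} M.~Fathi, N.~Gozlan, and M.~Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. \emph{Calc. Var. Partial Differential Equations}, 59(3), Paper No.~96, 2020.
\bibitem{GNT} T.~O. Gallou\"et, A.~Natale, and G.~Todeschi. Metric extrapolation in the Wasserstein space. arXiv:2407.10516.
\bibitem{Gozlan} N.~Gozlan. Presenting a proof of Caffarelli's contraction theorem via convex-order projections. arXiv:2612.13123, 2026.
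\bibitem{GJ} N.~Gozlan and N.~Juillet. On a mixture of Brenier and Strassen theorems. \emph{Proc. Lond. Math. Soc.}, 120(3):434--463, 2020.
\bibitem{GLS} N.~Gozlan, T.~Le~Gouic, and P.-M. Samson. On the quadratic barycentric transport problem. arXiv:2509.04935, 2025.
\bibitem{JMP} B.~Jourdain, W.~Margheriti, and G.~Pammer. Lipschitz continuity of the Wasserstein projections in the convex order on the line. \emph{Electron. Commun. Probab.}, 28, 2023.
\bibitem{KS} A.~K.~H. Kim and R.~J. Samworth. Global rates of convergence in log-concave density estimation. \emph{Ann. Statist.}, 44(6):2756--2779, 2016.
\bibitem{KKN} J.~Kim, Y.-H. Kim, and A.~Natale. Stability of Wasserstein projections in convex order via metric extrapolation. arXiv preprint, July 2025.
\bibitem{KR} Y.-H. Kim and Y.~Ruan. Backward and forward Wasserstein projections in stochastic order. \emph{J. Funct. Anal.}, 286(2), Paper No.~110201, 2024.
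\bibitem{Klartag} B.~Klartag. On convex perturbations with a bounded isotropic constant. \emph{Geom. Funct. Anal.}, 16(6):1274--1290, 2006.
\bibitem{Massey} W.~S. Massey. Surfaces of Gaussian curvature zero in Euclidean 3-space. \emph{T\^ohoku Math. J.}, 14:73--79, 1962.
\bibitem{Ruan} Y.~Ruan. A contraction criterion for monotone measure-preserving maps via convex-order projection. arXiv:2612.51013.
\end{thebibliography}

\end{document}
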